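# THE IGNORANT MONOPOLIST WITH MANY CUSTOMERS: EXACT COMPARISON OF EXPERIMENTS UNDER BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

When the slope of demand takes two values and errors are bounded with a monotone likelihood ratio, a learning monopolist is known to experiment upwards. With one customer per period this can fail with three values. I show that with enough separately observed customers it holds for any finite set of values. If the error density is also smooth and positive on its closed support, it holds for every prior, with a threshold that depends on the error distribution alone. The main tool is a large-sample theorem for a continuum of states. Among smooth experiments whose densities stay positive at both ends of a moving support, a uniformly strict ordering of Hellinger transforms implies exact Blackwell dominance, and the weak ordering is necessary.

## 1. INTRODUCTION

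A firm that is unsure of its demand has a reason to move its price, but we can seldom say which way. The usual argument starts from a demand which, net of a known intercept, is $y=x\theta+\varepsilon$. Here $x$ is price, $\theta$ is unknown, and $\varepsilon$ is an error. The possible demand curves fan out as $x$ rises. A higher price should therefore reveal more, and a firm that values information should charge more than one that does not.

The argument is correct for normal errors (Prescott 1972; Grossman, Kihlstrom, and Mirman 1977). Trefler (1993) carried it to an infinite horizon and to multinomial and Poisson demand. He also proved it for bounded errors with a monotone likelihood ratio when $\theta$ takes two values, and he left open the case of more than two.

With one observation per period and $\theta$ unrestricted, the argument fails for bounded errors. By a theorem of Boll (1955; see also Torgersen 1972), it requires a self-decomposable error, and no bounded nondegenerate error is self-decomposable. Lehmann (1988) exhibited the failure for uniform errors, and responded by restricting attention to monotone decision problems. That remedy is hard to use here. Tomorrow's problem includes the choice of tomorrow's experiment, and nothing guarantees that it is monotone.

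In this paper I leave the decision problem unrestricted and change another feature of the model. The monopolist serves $n$ customers at each price and records what each one buys.

The main conclusion is that *finitely many customers can take the place of normality*. Let the error have a monotone likelihood ratio and a density that is smooth and positive on a closed bounded support. Then there is a number $N$, depending only on the error distribution, such that with $n\ge N$ customers every price is Blackwell sufficient for every lower nonnegative price. This fixes the direction of experimentation for all priors, rewards, and discount factors. If $\theta$ takes finitely many values, smoothness and positivity can be dropped, and there is an explicit threshold that depends on the price and on those values. If $\theta$ ranges over an interval and the two conditions are dropped, there need be no threshold at all.

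A second contribution is the comparison theorem behind this result. It concerns smooth experiments with a real parameter whose densities stay positive at both ends of a support that moves with the parameter. For these, a uniformly strict ordering of Hellinger transforms implies exact Blackwell dominance in large samples, and the weak ordering is necessary. It follows that in this class *a strict form of Lehmann's order becomes Blackwell's order after finitely many replications*.

This paper is related to the work on large-sample dominance of Mu, Pomatto, Strack, and Tamuz (2021), who treated two states. Farooq, Fritz, Haapasalo, and Tomamichel (2024) treated finitely many states and outcomes. Haapasalo (2026) allowed general outcomes with bounded likelihood ratios. Closest to Theorem 3 below are Verhagen, Tomamichel, and Haapasalo (2024), who found that for finite experiments with nonnested supports only divergences of Hellinger type matter. All of these results concern finitely many states and a fixed pair of experiments. The monopolist needs one sample size that serves for a continuum of states and for prices arbitrarily close together.

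The paper is also related to the two-state analyses of Mirman, Samuelson, and Urbano (1993) and Creane (1994), whose conditions reappear in Section 5. Krishnamurthy (2018) combines Lehmann's order with further conditions to bound optimal policies in finite-state control problems.

Section 2 describes the decision problem. Section 3 compares experiments and contains the principal results. Section 4 derives the direction of experimentation, and Section 5 gives applications. The longer proofs are in the Appendix.

## 2. THE DECISION PROBLEM

The setting is that of Trefler (1993), with the number of customers made explicit. Each period the monopolist picks $x\in X$ and sees purchases $y_1,\dots,y_n$. Given $x$ and the unknown $\theta\in\Theta$, these are independent with density $f(\cdot|x,\theta)$. The number $n$ does not depend on $x$. The dynamic problem satisfies three conditions.

(i) $X$ and $\Theta$ are compact subsets of $\mathbb R$.

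(ii) $f(\cdot|x,\theta)$ is continuous in $(x,\theta)$ in the $L^1$ norm.

(iii) The expected reward $r(x,\theta)$ is continuous and is discounted by $\delta\in(0,1)$.

For a prior $\mu$ let $u(x,\mu)=\int r(x,\theta)\,\mu(d\theta)$, and let $\tilde\mu$ be the posterior. The value function satisfies

$$V(\mu)=\max_{x\in X}\{u(x,\mu)+\delta\,\mathbf E[V(\tilde\mu)|\mu,x]\}.\tag{1}$$

The expected value of information is $I(x;\mu,r)=\mathbf E[V(\tilde\mu)|\mu,x]-V(\mu)$.

An *experiment* $P$ is a family of densities on a Euclidean space, indexed by $\theta$. Write $P^n$ for $n$ independent observations from $P$.

DEFINITION. *$P$ is sufficient for $Q$, written $P\succeq Q$, if one Markov kernel carries the distribution under $P$ into the distribution under $Q$ for every $\theta$. For actions, $x\succeq x'$ means that the $n$ purchases at $x$ are sufficient for the $n$ purchases at $x'$.*

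Several results below establish sufficiency with $\theta$ ranging over all of $\mathbb R$. The same kernel then works for every $\Theta$.

A *finite problem* consists of a finite set $\Theta_0$ of parameter values and finitely many payoff vectors $w_i$ on $\Theta_0$, with the prior absorbed into the payoffs. For a function $g$ of $\theta$ put

$$\Psi(g)=\max_i\sum_{\theta\in\Theta_0}w_i(\theta)g(\theta).\tag{2}$$

The functional $\Psi$ is sublinear, that is, subadditive and positively homogeneous. The value of an experiment is the integral over outcomes of $\Psi$ applied to the likelihood function.

LEMMA 1. (i) *$P\succeq Q$ if and only if $P$ is at least as valuable as $Q$ in every finite problem.* (ii) *If $x\succeq x'$ then $I(x;\mu,r)\ge I(x';\mu,r)$ for all $\mu$, $r$, and $\delta$.*

Part (i) is due to Blackwell (1953) for finite parameter sets and to Le Cam (1964) in general; see Torgersen (1991, Chapter 6). Part (ii) is Lemma 2 of Trefler (1993).

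## 3. WHEN A LARGER ACTION IS MORE INFORMATIVE

DEFINITION. *In the linear model, $y_j=x\theta+\varepsilon_j$ with $x\ge0$. The errors are independent with a log-concave density $h$ whose support is $[0,1]$.*

Log-concavity is equivalent to a monotone likelihood ratio, and any bounded support can be normalized to $[0,1]$. With one customer, three states already cause trouble.

THEOREM 1 (One Customer). *In the linear model let $h$ be continuous, positive, and not constant on $[0,1]$. Let $n=1$ and $\Theta=\{0,1,2\}$. Then there are $x>x'>0$ such that $x$ is not sufficient for $x'$.*

More customers remove the trouble for any finite set of states.

THEOREM 2 (Finitely Many States). *In the linear model let $\Theta$ have $k$ elements, any two at least $d_0>0$ apart. For $x>0$ put $\pi=\min\{\Pr(\varepsilon<xd_0),\Pr(\varepsilon>1-xd_0)\}$. If $n\ge\pi^{-1}\log(2k)$, then $x\succeq x'$ for all $x'\in[0,x]$.*

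The proof exploits the fact that a large sample usually identifies the state. With a continuum of states this never happens, and a different argument is needed. I give it for a class much wider than the linear model. When the lowest possible outcome increases with $\theta$, outcomes can be relabelled so that it equals $\theta$. The next definition uses this labelling.

DEFINITION. *An experiment $P=(\beta,p)$ is sharp-edged with constant $K\ge1$ if $\beta:\mathbb R\to\mathbb R$ and $p:\mathbb R^2\to\mathbb R$ are three times continuously differentiable and*

(i) *given $\theta\in\mathbb R$, the outcome $z$ lies in $[\theta,\beta(\theta)]$ and has density $p(z,\theta)$ there,*

(ii) *$\beta(\theta)-\theta$, $\beta'$, and $p$ take values in $[1/K,K]$, and*

(iii) *all derivatives of $\beta$ and $p$ of orders one to three are bounded by $K$ in absolute value.*

The values of $p$ off the support serve only to compare experiments. For $Q=(\gamma,q)$, let $d(P,Q)$ be the largest of the supremum norms of $\beta-\gamma$, $p-q$, and their derivatives of orders one and two.

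Let $\alpha$ be a finitely supported probability measure on $\mathbb R$, with lowest support point $a$ and highest support point $b$. Put $\ell(\alpha)=b-a$. The *Hellinger transform* of $P$ is

$$H_P(\alpha)=\int_b^{\beta(a)}\bar p(z)\,dz,\qquad \bar p(z)=\exp\int\log p(z,\theta)\,\alpha(d\theta),$$

with $H_P(\alpha)=0$ if $b\ge\beta(a)$. It measures how much the densities overlap.

THEOREM 3 (Continuum of States). *For each $K$ there is a number $N(K)$ with the following property. Let $P$ and $Q$ be sharp-edged with constant $K$. Suppose that for some $\Delta\in(0,1]$ we have $d(P,Q)\le K\Delta$ and*

$$H_P(\alpha)\le e^{-\Delta\ell(\alpha)/K}H_Q(\alpha)\quad\text{for all }\alpha.\tag{3}$$

*Then $P^n\succeq Q^n$ on $\mathbb R$ for all $n\ge N(K)$. Conversely, if $P^n\succeq Q^n$ for some $n$, then $H_P(\alpha)\le H_Q(\alpha)$ for all $\alpha$.*

For a fixed pair of sharp-edged experiments, take $\Delta=1$ and $K$ large. The hypothesis then says only that $H_P\le e^{-c\ell}H_Q$ for some $c>0$. The purpose of $\Delta$ is to let the two experiments approach each other while $N(K)$ stays fixed.

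The idea of the proof is as follows. A sample confines $\theta$ to an interval, which I call its *window*. Samples from $P$ and $Q$ with the same window can be paired so that, on windows longer than a constant times $1/n$, the likelihood under $Q$ is the larger at every $\theta$. The pairing is built with the exponential weights algorithm of online learning.

On shorter windows both experiments are close to the exponential limits familiar from models with moving supports (see Hirano and Porter 2003). In the limit, dominance is explicit. Closeness by itself would give only approximate dominance. The key step shows that in every finite problem the approximation error is a small fraction of the advantage that $P$ enjoys in the limit.

Condition (3) follows from a more familiar one. Let $T_\theta:[\theta,\beta(\theta)]\to[\theta,\gamma(\theta)]$ send each quantile under $P$ to the same quantile under $Q$. Lehmann's criterion for $P$ to be more accurate than $Q$ is that $T_\theta(z)$ be nonincreasing in $\theta$.

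THEOREM 4 (Lehmann). *Let $P$ and $Q$ be sharp-edged with constant $K$, and let $Q$ have a monotone likelihood ratio. Suppose that for some $\Delta\in(0,1]$ we have $d(P,Q)\le K\Delta$ and*

$$T_\theta(z)-T_{\theta'}(z)\ge\Delta(\theta'-\theta)/K\tag{4}$$

*whenever $\theta<\theta'\le z\le\beta(\theta)$. Then $P^n\succeq Q^n$ on $\mathbb R$ for all $n\ge N(2K^2)$.*

Condition (4) involves two states at a time, while the conclusion covers all states together.

COROLLARY 1 (Additive Errors). *Let $h$ be log-concave with support $[0,1]$, and let it be positive and three times continuously differentiable on $[0,1]$.*

(i) *In the linear model there is an $N$, depending only on $h$, such that $n\ge N$ and $x\ge x'\ge0$ imply $x\succeq x'$ on $\mathbb R$.*

(ii) *Let $y_j=\eta(x,\theta)+\phi(x)\varepsilon_j$ with $\phi>0$, and let $X$ and $\Theta$ be compact intervals. Suppose that $s=(\partial\eta/\partial\theta)/\phi$ is three times continuously differentiable near $X\times\Theta$, with $s>0$ and $\partial s/\partial x>0$ on $X\times\Theta$. Then there is an $N$ such that, for $n\ge N$, we have $x\succeq x'$ on $\Theta$ for all $x\ge x'$ in $X$.*

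PROOF. Begin with (ii). Compose $s(x,\cdot)$ with a smooth map that is the identity on $\Theta$, takes values in a small neighborhood of $\Theta$, and has bounded derivatives. This extends $s$ to $X\times\mathbb R$ with $s$ and $\partial s/\partial x$ bounded away from zero. Extend $h|_{[0,1]}$ to a positive $C^3$ function on $\mathbb R$ that is constant outside a compact set.

Fix $\theta_0\in\Theta$ and relabel $y$ by the $z$ that solves $\int_{\theta_0}^z s(x,t)\,dt=(y-\eta(x,\theta_0))/\phi(x)$. Then $\int_\theta^z s(x,t)\,dt=\varepsilon$. Action $x$ thus gives the experiment $P_x$ with

$$p(z,\theta)=h\Big(\int_\theta^z s(x,t)\,dt\Big)s(x,z),\qquad \int_\theta^{\beta(\theta)}s(x,t)\,dt=1.$$

Both $p$ and $\beta$ have bounded derivatives of orders one to three in all their variables, including $x$. Hence the $P_x$ are sharp-edged with a common constant, and $d(P_x,P_{x'})$ is at most a constant times $|x-x'|$. Log-concavity of $h$ gives a monotone likelihood ratio.

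For $x>x'$ the quantile map solves $\int_\theta^{T}s(x',t)\,dt=\int_\theta^z s(x,t)\,dt$. Therefore

$$\frac{\partial T_\theta(z)}{\partial\theta}=-\frac{s(x,\theta)-s(x',\theta)}{s(x',T_\theta(z))},$$

which is at most a negative constant times $x-x'$. Theorem 4 applies with one $K$ for all pairs, and with $\Delta$ equal to $x-x'$ divided by the length of $X$.

For (i), apply the same argument with $s=x$ on $[1,2]\times\mathbb R$, where no extension of $s$ is needed. Rescaling $\theta$ covers all pairs with $0<x'\le x\le2x'$. Transitivity covers the other positive pairs, and $x'=0$ is uninformative. $\square$

The assumptions that Corollary 1 adds to the linear model cannot simply be deleted.

THEOREM 5 (Vanishing Density). *There is a log-concave density $h$ with support $[0,1]$, vanishing at both ends, for which the linear model has the following property. If $\Theta$ contains an open interval, then for every $x>x'>0$ and every $n$, the $n$ purchases at $x$ are not sufficient for even one purchase at $x'$.*

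## 4. THE DIRECTION OF EXPERIMENTATION

Let $x^*(\mu)$ be any maximizer in (1). Let $x^{NL}(\mu)$ maximize the current reward $u(x,\mu)$, so that it is the choice of a monopolist who ignores learning.

THEOREM 6 (Direction). (i) *Let $x^{NL}(\mu)$ be unique. Suppose either that the hypotheses of Theorem 2 hold at $x=x^{NL}(\mu)$, or that those of Corollary 1(i) or (ii) hold with $n\ge N$. Then $x^*(\mu)\ge x^{NL}(\mu)$, whatever the prior, reward, and discount factor.*

(ii) *In the linear model, suppose that $x>x'$ and $x$ is not sufficient for $x'$. Then there are a finitely supported prior, a finite action set in $[x',x]$, a reward, and a discount factor for which $x$ is the unique nonlearning action and every optimal action is below $x$.*

Under the hypotheses of Corollary 1, part (i) applies after every history, since $N$ does not depend on beliefs. Part (ii) shows that exact sufficiency is the right thing to ask for. Each failure in Theorems 1 and 5 makes some decision maker experiment downwards.

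## 5. THE MONOPOLIST AND HER CUSTOMERS

*Truncated Normal Errors.* Normal errors allow negative purchases, and the obvious repair is to truncate them. By Theorems 1 and 6, any two-sided truncation destroys the general direction of experimentation when there is one customer. This is so however far out the tails are cut. By Corollary 1, a finite number of customers restores it for every prior.

*Uniform Errors.* The number of customers needed can be small. With uniform errors, $y_j/x$ is uniform on $[\theta,\theta+w]$, where $w=1/x$. For one customer and $\theta\in\mathbb R$, Lehmann (1988) showed that $x\succeq x'$ only when $x/x'$ is an integer.

With two customers the likelihood is $2/w^2$ on a window of length $\ell<w$. The value of a finite problem is therefore

$$\frac{2}{w^2}\int_0^wS(\ell)\,d\ell,\qquad S(\ell)=\int\Psi(1_{[a,a+\ell]})\,da.$$

Its derivative in $w$ is $2w^{-3}\int_0^w[S(w)-S(\ell)-S(w-\ell)]\,d\ell$. This is nonpositive because $\Psi$, and hence $S$, is subadditive. So with two customers every price is sufficient for every lower price.

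*Nonlinear Demand and Heteroscedasticity.* When $\phi$ is constant, the condition $\partial s/\partial x>0$ in Corollary 1(ii) says that the possible demand curves spread apart as $x$ rises. This is the condition that Mirman, Samuelson, and Urbano (1993) used for two states. When $\eta=x\theta$ with $x>0$, it becomes Creane's (1994) condition $\phi-x\phi'>0$.

Under the regularity assumptions of the Corollary and with enough customers, both conditions determine the direction of experimentation for arbitrary priors and an infinite horizon. If the curves fan out at low prices, take $x$ to be minus the price. The learning monopolist then charges no more than the nonlearning one.

*Several Products.* Let $x$ and $\theta$ be vectors, and let $X$ be a product of intervals. Suppose purchases of product $i$ depend only on $(x_i,\theta_i)$, satisfy Corollary 1 with enough customers, and are independent across products given $\theta$. The prior may correlate the $\theta_i$ in any way. Applying the kernels product by product shows that $I$ is nondecreasing in each $x_i$.

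If $u(\cdot,\mu)$ is supermodular with a unique maximizer, then $x^*\ge x^{NL}$ in every coordinate. Otherwise the usual lattice argument (Topkis 1978) would give

$$u(x^*\vee x^{NL},\mu)-u(x^*,\mu)\ge u(x^{NL},\mu)-u(x^*\wedge x^{NL},\mu)>0,$$

and $x^*\vee x^{NL}$ would be strictly better than $x^*$.<sup>1</sup>

<sup>1</sup> Theorem 4 of Trefler (1993) states a coordinatewise conclusion without such assumptions, but some restriction is needed. With $X=\{(1,0),(0,1)\}$ the problem is a two-armed bandit, and the conclusion would make the myopic arm always optimal.

## 6. CONCLUSIONS

For bounded errors with a monotone likelihood ratio, the two-state account of price experimentation does not survive a third state when one customer is observed per period. With enough customers it holds for any finite set of states. If the error density is also smooth and positive up to its edges, one market size serves for all priors. The reason is that, among sharp-edged experiments, a uniformly strict Hellinger or Lehmann comparison becomes an exact Blackwell comparison after finitely many replications.

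Several questions remain. I have not computed $N(K)$, and Theorem 3 does not settle cases in which the Hellinger ordering holds without a margin. The results require individual purchases to be observed, and they do not cover unbounded errors. With a continuum of states, they also leave open densities that vanish like a power at the edges, such as the triangular.

## APPENDIX

PROOF OF THEOREM 1 (*One Customer*). Since $h$ is log-concave and not constant, it is below its maximum at one endpoint. Reflecting outcomes and states if necessary, assume that $h$ is strictly increasing on $[0,2x]$ for some $x\in(0,1/2)$. Put $\rho=h(x)/h(2x)<1$, and let $R$ be the ratio of the maximum to the minimum of $h$ on $[0,1]$.

Offer the payoff vectors $(0,0,0)$ and $(-\rho,1,-R)$. At outcome $y$ the second contributes

$$h(y-x)-\rho h(y)-Rh(y-2x).$$

For $y\notin[x,1+x]$ the first term is zero. For $y\in[x,2x]$ it is at most $\rho h(y)$, by the monotone likelihood ratio. For $y\in[2x,1+x]$ it is at most $Rh(y-2x)$. So $x$ has value zero.

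For small $x'>0$ and $y\in(x',2x')$, the corresponding expression is $h(y-x')-\rho h(y)$. This is positive by continuity, so $x'$ has positive value. $\square$

PROOF OF THEOREM 2 (*Finitely Many States*). We may assume $\lambda=x'/x\in(0,1)$. The Prékopa–Leindler inequality (see Gardner 2002) states that if nonnegative integrable functions on $\mathbb R^n$ satisfy $F_0(\lambda y+(1-\lambda)v)\ge F_1(y)^\lambda F_2(v)^{1-\lambda}$ for all $y$ and $v$, then $\int F_0\ge(\int F_1)^\lambda(\int F_2)^{1-\lambda}$.

Let $f(y)=\prod_jh(y_j)$ and $\mathbf 1=(1,\dots,1)$. In a finite problem put $l_i(\theta)=\max_{i'}w_{i'}(\theta)-w_i(\theta)\ge0$ and

$$R_x(y)=\min_i\sum_\theta l_i(\theta)f(y-x\theta\mathbf 1).$$

The value of $x$ is a constant minus $\int R_x$. It suffices to show that $\int R_x\le\int R_{x'}$.

Let $S=\{R_x>0\}$ and $m(y)=\max_\theta f(y-x\theta\mathbf 1)$. On $S$ at least two states have positive likelihood. Under any true state, this requires that all errors be at least $xd_0$ or that all be at most $1-xd_0$. Hence

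$$\int_Sm\le\sum_\theta\Pr(S|x,\theta)\le2k(1-\pi)^n\le1.$$

For $y\in S$, any $v$, and any $\theta$, log-concavity gives

$$f(\lambda y+(1-\lambda)v-x'\theta\mathbf 1)\ge f(y-x\theta\mathbf 1)^\lambda f(v)^{1-\lambda}\ge f(y-x\theta\mathbf 1)\,m(y)^{\lambda-1}f(v)^{1-\lambda}.$$

The Prékopa–Leindler inequality therefore applies to $F_0=R_{x'}$, $F_1=R_x^{1/\lambda}m^{1-1/\lambda}1_S$, and $F_2=f$. Combining it with Hölder's inequality,

$$\int R_x=\int_SF_1^\lambda m^{1-\lambda}\le\Big(\int F_1\Big)^\lambda\Big(\int_Sm\Big)^{1-\lambda}\le\int R_{x'}.\qquad\square$$

*Notation for Theorem 3.* Assume the hypotheses of the first assertion. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. The same holds for the constants in $O(\cdot)$. A subscript, as in $C_A$, shows dependence on one more quantity.

A window is a pair $a<b$, with length $\ell=b-a$. Functions on a window are continuously differentiable there and are set to zero outside it. Put $\|g\|=\sup|g|+\sup|g'|$, with suprema over the window, and $g[s,t]=g\,1_{[s,t]}$. The point mass at $a$ is $\delta_a$.

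Define the *edge rates*

$$p_0(t)=p(t,t),\qquad p_1(t)=\beta'(t)p(\beta(t),t).$$

Define $q_0$ and $q_1$ likewise, and put $\rho_i=p_i-q_i$. Then $c\le p_i,q_i\le C$ and $|\rho_i|,|\rho_i'|\le C\Delta$. On a window put

$$\sigma_P(\theta)=\int_a^\theta p_1+\int_\theta^bp_0,$$

and define $\sigma_Q$ in the same way.

To *change units* is to replace $\theta,a,b$ by $n\theta,na,nb$, and to replace $p_i(t),q_i(t)$ by $p_i(t/n),q_i(t/n)$. In the new units, the limit likelihoods on $[a,b]$ are

$$\hat L_{ab}=p_1(a)p_0(b)e^{-\sigma_P},\qquad \hat M_{ab}=q_1(a)q_0(b)e^{-\sigma_Q}.$$

LEMMA 2. *We have $\rho_0,\rho_1\ge\Delta/K$. For $n\ge C$ and after the change of units, $P^n$ and $Q^n$ are equivalent to experiments with outcomes $\omega=(a,b,v)$, where $a<b$ and $v\in[0,1]^{n-2}$. Their Lebesgue densities $L_\omega(\theta)$ and $M_\omega(\theta)$ vanish for $\theta\notin[a,b]$ and have the following properties.*

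(i) *$M\ge e^{-C\Delta}L$.*

(ii) *If $\ell\ge C$, then $E=(M-L)/\Delta$ satisfies $E\ge0$, $|E'|\le CE$, and $\int E_\omega(\theta)\,dv\le Ce^{-c\ell}$ on the window.*

(iii) *If $\ell\le A$ and $n\ge C_A$, then the functions*

$$\xi=\log(L/\hat L),\qquad \zeta=\Delta^{-1}[\log(M/L)-\log(\hat M/\hat L)]$$

*satisfy $\|\xi\|+\|\zeta\|\le C_A$ and $\int(\|\xi\|+\|\zeta\|)\,dv\le C_An^{-1/2}$.*

PROOF. Work in the original units. The change of units at the end multiplies lengths by $n$, divides derivatives by $n$, and divides densities by $n^2$.

*Step 1: windows.* In a sample from $P$, call the smallest observation $b$ and the largest $\beta(a)$. The likelihood is positive exactly on $[a,b]$, and $a<b<\beta(a)$ almost surely. List the other observations in their original order as $z_1,\dots,z_{n-2}$. Nothing is lost by forgetting which customers supplied the extremes. For $\theta\in[a,b]$ the resulting density is

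$$n(n-1)k_P(\theta)\prod_jp(z_j,\theta),\qquad k_P(\theta)=\beta'(a)p(\beta(a),\theta)p(b,\theta).$$

For any window and any $\theta$ in it, define the oriented integral

$$m_P(\theta)=\int_b^{\beta(a)}p(z,\theta)\,dz=1-\int_a^\theta\beta'(t)p(\beta(t),\theta)\,dt-\int_\theta^bp(t,\theta)\,dt.$$

Define $k_Q$ and $m_Q$ likewise. The last two integrands and their $\theta$-derivatives are bounded, and they change by $O(\Delta)$ when $Q$ replaces $P$. Hence

$$m_P,m_Q\le1-c\ell,\qquad |m_Q-m_P|\le C\Delta\ell,\tag{5}$$

$$m_P=1-\sigma_P+O(\ell^2),\qquad m_Q-m_P=\sigma_P-\sigma_Q+O(\Delta\ell^2).\tag{6}$$

*Step 2: pairing one observation.* Fix a window with $b<\beta(a)$, and an $\alpha$ whose extreme support points are $a$ and $b$. By (3), $H_Q(\alpha)>0$, so $b<\gamma(a)$.

For a number $v\in[0,1]$, let $z$ be the $v$-quantile of $\bar p/H_P$ on $[b,\beta(a)]$. Let $\tilde z$ be the $v$-quantile of $\bar q/H_Q$ on $[b,\gamma(a)]$. When both intervals are mapped affinely onto $[0,1]$, the two densities are at least $c$ and differ by $O(\Delta)$. The lengths of the intervals are at most $K$ and differ by $O(\Delta)$. So $|z-\tilde z|\le C\Delta$. Put

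$$\lambda^P(\theta)=\log\frac{p(z,\theta)H_P}{\bar p(z)},\qquad \lambda^Q(\theta)=\log\frac{q(\tilde z,\theta)H_Q}{\bar q(\tilde z)},\qquad \lambda=\lambda^Q-\lambda^P.$$

Then $p(z,\theta)\,dz=e^{\lambda^P(\theta)}dv$, so $\int e^{\lambda^P(\theta)}dv=m_P(\theta)$. Also $\int\lambda^Pd\alpha=\log H_P$. The same statements hold for $Q$. The first two $\theta$-derivatives of $\lambda^P$ and $\lambda^Q$ are $O(1)$, and for every $v$,

$$|\lambda'|,|\lambda''|\le C\Delta,\qquad \int\lambda\,d\alpha=\log(H_Q/H_P)\ge\Delta\ell/K.\tag{7}$$

Now suppose $\ell\le c$, so that $m_P,m_Q\ge1/2$. Uniformly in $v$ and $\theta$, we have $\lambda^P=\log H_P+O(\ell)$ and $\lambda=\log(H_Q/H_P)+O(\Delta\ell)$. Integrating $e^{\lambda^P}$ and $e^{\lambda^Q}=e^{\lambda}e^{\lambda^P}$ over $v$ gives

$$\log m_P=\log H_P+O(\ell),\qquad \log(m_Q/m_P)=\log(H_Q/H_P)+O(\Delta\ell).$$

With (5) and (6), this yields

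$$|\lambda^P|\le C\ell,\qquad|\lambda|\le C\Delta\ell.\tag{8}$$

Therefore $\lambda^P=e^{\lambda^P}-1+O(\ell^2)$ and $\lambda=e^{\lambda^Q}-e^{\lambda^P}+O(\Delta\ell^2)$. By (6),

$$\int\lambda^Pdv=-\sigma_P+O(\ell^2),\qquad\int\lambda\,dv=\sigma_P-\sigma_Q+O(\Delta\ell^2).\tag{9}$$

Integrate the second equation against $\alpha$ and use (7). Letting $\alpha$ concentrate on $a$ gives $\int_a^b\rho_0\ge\Delta\ell/K-C\Delta\ell^2$. Letting it concentrate on $b$ gives the same bound for $\rho_1$. As $\ell\to0$ we obtain $\rho_0,\rho_1\ge\Delta/K$.

*Step 3: pairing whole samples.* I use the following bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Let $\lambda_1,\dots,\lambda_T$ be any functions on a set of $m$ points, each with oscillation at most $R$. Let $\alpha_j$ be the probability measure proportional to $\exp(-\tau\sum_{i<j}\lambda_i)$, where $\tau=R^{-1}\sqrt{8(\log m)/T}$. Then at every point,

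$$\sum_j\lambda_j\ge\sum_j\int\lambda_j\,d\alpha_j-R\sqrt{T(\log m)/2}.$$

For any window with $b<\beta(a)$, take $n+1$ equally spaced points including $a$ and $b$, with $T=n-2$ and $R=C\Delta\ell$. Given $v\in[0,1]^{n-2}$, define $z_j,\tilde z_j,\lambda_j^P,\lambda_j^Q,\lambda_j$ recursively by applying Step 2 to $\alpha_j$ and $v_j$.

Each $\alpha_j$ depends only on $(a,b,v_1,\dots,v_{j-1})$. So $v\mapsto(z_j)$ and $v\mapsto(\tilde z_j)$ are triangular bijections, of the kind used by Rosenblatt (1952), onto $[b,\beta(a)]^{n-2}$ and $[b,\gamma(a)]^{n-2}$. In the coordinates $(a,b,v)$ the two densities are

$$L=n(n-1)k_P\exp\sum_j\lambda_j^P,\qquad M=n(n-1)k_Q\exp\sum_j\lambda_j^Q.$$

By (7) and the bound just quoted, $\sum_j\lambda_j\ge(n-2)\Delta\ell/K-C\Delta\ell\sqrt{n\log n}$ on the grid. Between grid points at most a further $C\Delta\ell$ is lost. The function $\log(k_Q/k_P)$ and its derivative are $O(\Delta)$. Hence for $n\ge C$ the function $\Lambda=\log(M/L)$ satisfies

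$$\Lambda\ge\Delta(cn\ell-C),\qquad|\Lambda'|\le Cn\Delta.\tag{10}$$

If $\beta(a)\le b<\gamma(a)$, put $L=0$ and define $M$ with every $\alpha_j$ uniform on the grid. If $b\ge\gamma(a)$, both densities vanish. This proves (i).

*Step 4: long windows.* In all cases $|M'|\le CnM$, which settles the first two claims of (ii) when $L=0$. If $L>0$ and $n\ell\ge C$, then $\Lambda\ge\Delta$ by (10). So $E=M(1-e^{-\Lambda})/\Delta$ is positive, and

$$|E'|/E\le Cn+|\Lambda'|/(e^\Lambda-1)\le Cn.$$

Next, $\int L\,dv=n(n-1)k_P(m_P^+)^{n-2}$, where $m_P^+$ is the positive part, and similarly for $M$. By (5),

$$\int E\,dv\le Cn^2(1+n\ell)e^{-c(n-3)\ell}.$$

Changing units and reducing $c$ gives (ii).

*Step 5: short windows.* Let $n\ell\le A$. Take $n$ large enough that $b<\beta(a)$ and that (8) and (9) apply. Put

$$Z=\sum_j\lambda_j-n(\sigma_P-\sigma_Q).$$

Then $|Z|\le Cn\Delta\ell$ and $|Z'|,|Z''|\le Cn\Delta$.

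Under Lebesgue measure on $v$, equation (9) gives the mean of $\lambda_j(\theta)$ conditional on $v_1,\dots,v_{j-1}$. The deviations from these means are orthogonal, and they are $O(\Delta\ell)$ by (8). So for each $\theta$,

$$\int|Z(\theta)|\,dv\le C\Delta\ell(\sqrt n+n\ell).$$

By the mean value theorem, $\sup|Z'|\le|Z(b)-Z(a)|/\ell+Cn\Delta\ell$ and $\sup|Z|\le|Z(a)|+\ell\sup|Z'|$. It follows that $\sup|Z|+n^{-1}\sup|Z'|$ is always at most $C_A\Delta$, and that its integral over $v$ is at most $C_A\Delta n^{-1/2}$. The same argument gives these bounds, without the factor $\Delta$, for $Z^P=\sum_j\lambda_j^P+n\sigma_P$.

Finally, put

$$e_P(\theta)=\log\frac{k_P(\theta)}{p_1(a)p_0(b)}=\log\frac{p(\beta(a),\theta)}{p(\beta(a),a)}+\log\frac{p(b,\theta)}{p(b,b)},$$

and define $e_Q$ likewise. Then $e_P=O(\ell)$, $e_P'=O(1)$, $e_Q-e_P=O(\Delta\ell)$, and $e_Q'-e_P'=O(\Delta)$. Since $\xi=Z^P+e_P+\log(1-1/n)$ and $\Delta\zeta=Z+e_Q-e_P$, changing units gives (iii). $\square$

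From here on the new units are used, and $\Psi$ is any functional of the form (2). For $a\le s<t\le b$,

$$\hat L_{ab}[s,t]=\frac{p_1(a)e^{-\int_a^sp_1}}{p_1(s)}\cdot\frac{p_0(b)e^{-\int_t^bp_0}}{p_0(t)}\,\hat L_{st}.\tag{11}$$

Let $\nu_{ab}$ be the measure $(\delta_a+ds)\otimes(\delta_b+dt)$ on $\{a\le s<t\le b\}$. Fubini's theorem gives

$$\nu_{ab}(ds,dt)\,da\,db=(\delta_s+1_{a<s}\,da)\otimes(\delta_t+1_{b>t}\,db)\;ds\,dt.\tag{12}$$

Define

$$U(a,b)=\int|\Psi(\hat L_{st})|\,d\nu_{ab},\qquad\mathcal U(A)=\int_{\ell\le A}(1+\ell)|\Psi(\hat L_{ab})|\,da\,db.$$

The second integral is finite, because only windows that meet $\Theta_0$ contribute. By (12), $\int_{\ell\le A}U\,da\,db\le C_A\,\mathcal U(A)$. The next Lemma shows that these quantities control approximation errors.

LEMMA 3. (i) *If $\ell\le B$, $g\ge0$, and $|g'|\le Bg$ on $[a,b]$, then $|\Psi(g)|\le C_B\,g(a)U(a,b)$.*

(ii) *If $\ell\le B$, $g,\tilde g\ge1/B$ on $[a,b]$, and $\|g\|,\|\tilde g\|\le B$, then $|\Psi(g)-\Psi(\tilde g)|\le C_B\|g-\tilde g\|\,U(a,b)$.*

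(iii) *Suppose a measurable family $g_\omega\ge0$ satisfies $|g_\omega'|\le Cg_\omega$ and $\int g_\omega(\theta)\,dv\le\tau e^{-c\ell}$ on each window. Then $\int\Psi(g_\omega)^+d\omega\le C\tau\,\mathcal U(2)$.*

PROOF. (i) Either $g$ vanishes or it is positive on the window. In the second case write $g/\hat L_{ab}=g_1g_0$, where $g_1(\theta)=e^{C_B(\theta-a)}$ and $C_B$ is large enough that $g_0$ decreases. Then

$$g_1(\theta)=1+\int_a^\theta g_1',\qquad g_0(\theta)=g_0(b)+\int_\theta^b|g_0'|.$$

Multiplying these gives $g=\int\hat L_{ab}[s,t]\,dm$ for a measure with $0\le m\le C_Bg(a)\nu_{ab}$. Sublinearity and (11) give the upper bound on $\Psi(g)$.

For the lower bound, choose $\tau=C_Bg(a)$ with $\tau\hat L_{ab}\ge2g$. The upper bound applies to $\tau\hat L_{ab}-g$ with a larger $B$. Now use $\Psi(g)\ge\tau\Psi(\hat L_{ab})-\Psi(\tau\hat L_{ab}-g)$.

(ii) Extend the segment from $g$ to $\tilde g$ by length $1/(2B)$ at each end. By (i), the convex function $\Psi$ is bounded in absolute value by $C_BU(a,b)$ on the longer segment. Its slope on the original segment is therefore at most $4BC_BU(a,b)$ in absolute value.

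(iii) Cut the line at one uniform random point in each interval $[k,k+1]$, independently across integers $k$. The cuts almost surely avoid $\Theta_0$, and they divide $[a,b]$ into pieces of length at most $2$. The expected counting measure of the pieces is at most $\nu_{ab}$. Subadditivity and (i) give

$$\Psi(g_\omega)\le C\int_{t-s\le2}g_\omega(s)U(s,t)\,d\nu_{ab}.$$

Integrate over $v$, and then over $(a,b)$ using (12). The result is at most $C\tau\int_{t-s\le2}U\,ds\,dt\le C\tau\,\mathcal U(2)$. $\square$

For $a<s<b$ define

$$D(a,s,b)=\Psi(\hat L_{ab}[a,s])+\Psi(\hat L_{ab}[s,b])-\Psi(\hat L_{ab}),\qquad\mathcal D(A)=\int_{\ell\le A}\int_a^bD(a,s,b)\,ds\,da\,db.$$

The quantity $D$ is the gain from being told on which side of $s$ the parameter lies. For $s\notin\Theta_0$ it is nonnegative, and it is unchanged when a linear functional $\Gamma(g)=\sum_{\theta\in\Theta_0}w(\theta)g(\theta)$ is subtracted from $\Psi$. The next Lemma bounds the errors by these gains.

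LEMMA 4. *There is an $A_0$, depending only on $K$, with the following property. From any $\Psi$ one can subtract a linear functional so that $\mathcal U(A)\le C\,\mathcal D(A)$ for all $A\ge A_0$.*

PROOF. Use (11) in the first two terms of $D$ and integrate out the discarded endpoint. For every $\Psi$ this gives

$$\mathcal D(A)=\int_{\ell\le A}(e_A(a,b)-\ell)\Psi(\hat L_{ab})\,da\,db,\qquad0\le e_A\le\frac1{p_0(b)}+\frac1{p_1(a)}\le C_1,\tag{13}$$

where $C_1$ depends only on $K$. Fix $B=2C_1+2$ and $A_0=2B+4$.

*Local functionals.* For each integer $k$ let $J_k=[k-B-1,k+B+1]$. Draw $a'$ and $b'$ uniformly from the unit intervals immediately to the left and right of $J_k$. Let $W'$ be the first linear functional in (2) that attains $\Psi(\hat L_{a'b'})$, and let $\Gamma_k$ be its expectation. Then $\Psi_k=\Psi-\Gamma_k$ is nonnegative and again has the form (2).

Take $[a,b]\subset J_k$ with endpoints outside $\Theta_0$. Cut $\hat L_{a'b'}$ at $a$ and $b$. The functional $\Psi-W'$ is nonnegative on each of the three pieces. By (11) and the choice of $W'$, its values on the pieces sum to $D(a',b,b')$ plus a bounded multiple of $D(a',a,b)$. Keeping only the middle piece,

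$$(\Psi-W')(\hat L_{ab})\le C[D(a',a,b)+D(a',b,b')].$$

Average over $(a',b')$, integrate over $(a,b)$, and sum over $k$. This gives

$$\sum_k\int_{[a,b]\subset J_k}\Psi_k(\hat L_{ab})\,da\,db\le C\,\mathcal D(A_0).\tag{14}$$

*One global functional.* Let $\chi_k$ be a smooth partition of unity, with $\chi_k$ supported in $[k-1,k+1]$ and $|\chi_k'|\le C$. Put $\Gamma(g)=\sum_k\Gamma_k(\chi_kg)$.

Take a window with $\ell\le B$, and let $W$ be a functional in (2) that attains $\Psi(\hat L_{ab})$. Then

$$(\Psi-\Gamma)(\hat L_{ab})=\sum_k(W-\Gamma_k)(\chi_k\hat L_{ab}),$$

and only those $k$ with $[a,b]\subset J_k$ contribute. We have $(W-\Gamma_k)(\hat L_{ab})\ge0$ and $W-\Gamma_k\le\Psi_k$. So Lemma 3(i) gives

$$\pm(W-\Gamma_k)(\chi_k\hat L_{ab})\le\Psi_k((2\pm\chi_k)\hat L_{ab})\le CU_k(a,b),$$

where $U_k$ is $U$ computed for $\Psi_k$. Now replace $\Psi$ by $\Psi-\Gamma$. By (12) and (14),

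$$\mathcal U(B)\le C\,\mathcal D(A_0).\tag{15}$$

*Longer windows.* For $\ell>B$ we have $1+\ell\le2(\ell-e_A)$. Write $|\Psi|=2\Psi^+-\Psi$ and use (13) to obtain

$$\int_{B<\ell\le A}(1+\ell)|\Psi(\hat L_{ab})|\,da\,db\le4\int\ell\,\Psi(\hat L_{ab})^+da\,db+2\mathcal D(A)+C\,\mathcal U(B).$$

By Lemma 3(iii) with $g_\omega=\ell\hat L_{ab}$, the first term on the right is at most $C\,\mathcal U(2)$. Together with (15), this proves the Lemma. $\square$

PROOF OF THEOREM 3 (*Continuum of States*). By Lemmas 1 and 2, it suffices to show that

$$\int[\Psi(M_\omega)-\Psi(L_\omega)]\,d\omega\le0\tag{16}$$

for every $\Psi$. Both densities integrate to one at each $\theta$, so subtracting a linear functional does not affect (16). Normalize $\Psi$ as in Lemma 4. Let $A\ge A_0$ exceed the threshold in Lemma 2(ii), and let $n\ge C_A$.

*Long windows.* Subadditivity gives $\Psi(M)-\Psi(L)\le\Delta\Psi(E)$. By Lemmas 2(ii) and 3(iii), windows with $\ell>A$ contribute at most

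$$C\Delta e^{-cA}\,\mathcal U(2)\tag{17}$$

to (16).

*Short windows.* Put $R_{ab}=q_1(a)q_0(b)/(p_1(a)p_0(b))$. Then

$$\hat M_{ab}(\theta)=R_{ab}\exp\Big(\int_a^\theta\rho_1+\int_\theta^b\rho_0\Big)\hat L_{ab}(\theta).\tag{18}$$

Choose $\kappa=e^{-C\Delta}$, with $C$ so large that $R_{ab}\ge\kappa e^\Delta$ and $M\ge\kappa e^\Delta L$. Let $G=(M-\kappa L)/\Delta$ and $\hat G=(\hat M-\kappa\hat L)/\Delta$. By subadditivity,

$$\Psi(M)-\Psi(L)\le\Delta\Psi(G)-(1-\kappa)\Psi(L).$$

For $\ell\le A$, Lemma 2(iii) and (18) give $\|\log(M/L)\|\le C_A\Delta$. So each of $L,\hat L,G,\hat G$ is at least $1/C_A$ on the window and has norm at most $C_A$. Moreover,

$$G-\hat G=(L-\hat L)\frac{M/L-\kappa}{\Delta}+\hat M\,\frac{e^{\Delta\zeta}-1}{\Delta}.$$

Hence $\|L-\hat L\|+\|G-\hat G\|\le C_A(\|\xi\|+\|\zeta\|)$. Since $1-\kappa\le C\Delta$, Lemmas 2(iii) and 3(ii) show that windows with $\ell\le A$ contribute at most

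$$S+C_A\Delta n^{-1/2}\,\mathcal U(A),\qquad S=\int_{\ell\le A}[\Psi(\hat M_{ab}-\kappa\hat L_{ab})-(1-\kappa)\Psi(\hat L_{ab})]\,da\,db.\tag{19}$$

*The limit experiments.* By (18), $\hat M_{ab}=\int\hat L_{ab}[s,t]\,dm_{ab}$, where

$$m_{ab}=R_{ab}\Big(\delta_a+\rho_1(s)e^{\int_a^s\rho_1}ds\Big)\otimes\Big(\delta_b+\rho_0(t)e^{\int_t^b\rho_0}dt\Big)\quad\text{on }\{a\le s<t\le b\}.$$

This measure has an atom of at least $\kappa$ at $(s,t)=(a,b)$. Because $\rho_i\ge\Delta/K$, it also has density at least $c\Delta$ along each of the edges $s=a$ and $t=b$.

Remove $\kappa$ from the atom. Remove density $c\Delta$ from both edges and add $c\Delta\ell$ to the atom. The second operation leaves the represented function unchanged, since $\hat L_{ab}[a,s]+\hat L_{ab}[s,b]=\hat L_{ab}$ except at $s$. The resulting measure is nonnegative and represents $\hat M_{ab}-\kappa\hat L_{ab}$. Sublinearity now gives

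$$S\le\int_{\ell\le A}\Big[\int\Psi(\hat L_{ab}[s,t])\,dm_{ab}-\Psi(\hat L_{ab})\Big]da\,db-c\Delta\,\mathcal D(A).\tag{20}$$

Substitute (11) in the inner integral and reverse the order of integration by (12). For fixed $(s,t)$, the weight on $(a,b)$ is the product of two probability measures.

- Under the first, $a=s$ with probability $q_1(s)/p_1(s)$. Otherwise $a$ has density $q_1(a)e^{-\int_a^sq_1}$ on $a<s$.
- Under the second, $b=t$ with probability $q_0(t)/p_0(t)$. Otherwise $b$ has density $q_0(b)e^{-\int_t^bq_0}$ on $b>t$.

Let $\pi_A(s,t)$ be the resulting probability that $b-a>A$. The outer integral in (20) equals

$$-\int_{t-s\le A}\pi_A(s,t)\Psi(\hat L_{st})\,ds\,dt.$$

Each endpoint moves with probability $O(\Delta)$, and the distance moved has an exponential tail. So for $t-s\le A$,

$$\pi_A(s,t)\le C\Delta e^{-c(A-(t-s))}\le C\Delta\,\frac{1+t-s}{A}.$$

By Lemma 4, therefore, $S\le\Delta\,\mathcal U(A)(C/A-c)$.

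Adding (17) and (19), the left side of (16) is at most

$$\Delta\,\mathcal U(A)\Big(\frac CA+C_An^{-1/2}-c\Big).$$

Choose first $A$ and then $n$ large enough to make the bracket negative. Neither choice depends on $\Psi$, $\Delta$, $P$, or $Q$. This proves the first assertion.

For the converse, the Hellinger transform of any experiment is the integral of the $\alpha$-weighted geometric mean of its densities. For $P^n$ it equals $H_P^n$. By Hölder's inequality, applying a Markov kernel cannot lower it. So $P^n\succeq Q^n$ implies $H_P\le H_Q$. $\square$

PROOF OF THEOREM 4 (*Lehmann*). It suffices to verify (3) with $2K^2$ in place of $K$. Take $\alpha$ with extreme support points $a$ and $b$. We may assume $b<\beta(a)$, so that $\ell=b-a\le K$.

Since $T_b(b)=b$ and $T_a(\beta(a))=\gamma(a)$, condition (4) gives, for $\theta\in[a,b]$,

$$T_\theta(b)\ge b+\Delta(b-\theta)/K,\qquad T_\theta(\beta(a))\le\gamma(a)-\Delta(\theta-a)/K.$$

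Thus $T_\theta$ maps $[b,\beta(a)]$ into $[b,\gamma(a)]$ and omits a set of length at least $\Delta\ell/K$. Its derivative is $p(z,\theta)/q(T_\theta(z),\theta)$, and $\bar q\ge1/K$. Hence

$$H_Q(\alpha)\ge\frac{\Delta\ell}{K^2}+\int_b^{\beta(a)}\frac{\bar q(T_\theta(z))}{q(T_\theta(z),\theta)}\,p(z,\theta)\,dz.$$

Average over $\theta$ with weights $\alpha$. By the inequality of arithmetic and geometric means, the averaged integrand is at least $\bar p(z)e^{J(z)}$, where

$$J(z)=\iint\log\frac{q(T_\theta(z),\theta')}{q(T_\theta(z),\theta)}\,\alpha(d\theta)\,\alpha(d\theta').$$

For $\theta<\theta'$ we have $T_\theta(z)\ge T_{\theta'}(z)$. The monotone likelihood ratio then makes the terms for $(\theta,\theta')$ and $(\theta',\theta)$ sum to a nonnegative number. So $J\ge0$, and $H_Q\ge H_P+\Delta\ell/K^2$. Because $H_P\le1$ and $\Delta\ell/K^2\le1$,

$$H_Q\ge H_P(1+\Delta\ell/K^2)\ge H_P\,e^{\Delta\ell/(2K^2)}.\qquad\square$$

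PROOF OF THEOREM 5 (*Vanishing Density*). Let $\omega_k=2^{5^k}$. On $(0,1)$ put

$$h(y)=c_0\exp\Big(-\frac1y-\frac1{1-y}+\sum_{k\ge1}\omega_k^{-3}\cos\omega_ky\Big),$$

where $c_0$ makes $h$ a density, and put $h=0$ elsewhere. The second derivative of the exponent is at most $-32+\sum_k\omega_k^{-1}<0$. So $h$ is log-concave.

Let $h_k$ be given by the same formula with the sum stopped at $k-1$. It is smooth on $\mathbb R$, and its derivatives of order $j\le4$ are $O(\omega_{k-1}^j)$. Also,

$$h(y)=h_k(y)\exp(\omega_k^{-3}\cos\omega_ky)+O(\omega_{k+1}^{-3}).$$

In this proof the order symbols refer to $k\to\infty$, with everything else fixed.

Let $\varphi$ be a smooth density with compact support in $\Theta$. For an experiment with density $f(y|\theta)$ put

$$A_k=\int\Big|\int f(y|\theta)\varphi(\theta)e^{ix'\omega_k\theta}\,d\theta\Big|\,dy.$$

This is the total variation of a complex measure, so applying a Markov kernel cannot raise it. For the two experiments below, the inner integral vanishes outside a fixed bounded set.

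Consider $n$ purchases at $x$. As a function of $\theta$, the product $\prod_j\exp(\omega_k^{-3}\cos\omega_k(y_j-x\theta))$ has a Fourier series $\sum_{m\in\mathbb Z}c_me^{imx\omega_k\theta}$ with $\sum|c_m|\le e^n$. For every integer $m$ we have $|mx+x'|\ge\min\{x',x-x'\}>0$. Integrate each term by parts four times against $\varphi(\theta)\prod_jh_k(y_j-x\theta)$. This gives

$$A_k=O(\omega_{k-1}^4\omega_k^{-4})+O(\omega_{k+1}^{-3})=o(\omega_k^{-3}).$$

Now consider one purchase at $x'$. Use $h(y)=h_k(y)(1+\omega_k^{-3}\cos\omega_ky)+O(\omega_k^{-6})$. The terms that oscillate in $\theta$ contribute $o(\omega_k^{-3})$, by the same integration by parts. The remaining term of the inner integral is

$$\tfrac12\omega_k^{-3}e^{i\omega_ky}\int h_k(y-x'\theta)\varphi(\theta)\,d\theta.$$

Hence $A_k=(\tfrac12+o(1))\omega_k^{-3}$. For large $k$ this exceeds the value for $n$ purchases at $x$, which rules out sufficiency. $\square$

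PROOF OF THEOREM 6 (*Direction*). (i) Let $x<x^{NL}(\mu)$. By uniqueness, $x$ has strictly lower current reward than $x^{NL}(\mu)$. By Theorem 2 or Corollary 1, together with Lemma 1(ii), its expected value of information is no higher. So $x$ does not attain the maximum in (1).

(ii) By Lemma 1(i), there is a finite problem in which $x'$ is worth more than $x$, say by $\tau>0$. Write it with a uniform prior on $\Theta_0$ and payoff vectors $w_1,\dots,w_m$, where $w_1$ is optimal at the prior. Assign reward $w_1$ to $x'$, assign the other $w_i$ to distinct actions in $(x',x)$, and assign $w_1+\delta^2$ to $x$.

Then $x$ is the unique nonlearning action. Starting with $x'$ instead of $x$, and continuing optimally, changes the total payoff by $\delta\tau+O(\delta^2)$. This is positive for small $\delta$. So $x$ is not optimal, and every other available action is lower. $\square$

## REFERENCES

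BLACKWELL, D., "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics* 24 (1953), 265–272.

BOLL, C. H., "Comparison of Experiments in the Infinite Case," Ph.D. dissertation, Stanford University, 1955.

CESA-BIANCHI, N. AND G. LUGOSI, *Prediction, Learning, and Games* (Cambridge: Cambridge University Press, 2006).

CREANE, A., "Experimentation with Heteroskedastic Noise," *Economic Theory* 4 (1994), 275–286.

FAROOQ, M. U., T. FRITZ, E. HAAPASALO AND M. TOMAMICHEL, "Matrix Majorization in Large Samples," *IEEE Transactions on Information Theory* 70 (2024), 3118–3144.

GARDNER, R. J., "The Brunn–Minkowski Inequality," *Bulletin of the American Mathematical Society* 39 (2002), 355–405.

GROSSMAN, S. J., R. E. KIHLSTROM AND L. J. MIRMAN, "A Bayesian Approach to the Production of Information and Learning by Doing," *Review of Economic Studies* 44 (1977), 533–547.

HAAPASALO, E., "Multivariate Majorization of Continuous Statistical Experiments," arXiv:2606.31296, 2026.

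HIRANO, K. AND J. R. PORTER, "Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support," *Econometrica* 71 (2003), 1307–1338.

KRISHNAMURTHY, V., "New Sufficient Conditions for Lower Bounding the Optimal Policy of a POMDP Using Lehmann Precision," arXiv:1806.08733, 2018.

LE CAM, L., "Sufficiency and Approximate Sufficiency," *Annals of Mathematical Statistics* 35 (1964), 1419–1455.

LEHMANN, E. L., "Comparing Location Experiments," *Annals of Statistics* 16 (1988), 521–533.

MIRMAN, L. J., L. SAMUELSON AND A. URBANO, "Monopoly Experimentation," *International Economic Review* 34 (1993), 549–563.

MU, X., L. POMATTO, P. STRACK AND O. TAMUZ, "From Blackwell Dominance in Large Samples to Rényi Divergences and Back Again," *Econometrica* 89 (2021), 475–506.

PRESCOTT, E. C., "The Multi-Period Control Problem under Uncertainty," *Econometrica* 40 (1972), 1043–1058.

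ROSENBLATT, M., "Remarks on a Multivariate Transformation," *Annals of Mathematical Statistics* 23 (1952), 470–472.

TOPKIS, D. M., "Minimizing a Submodular Function on a Lattice," *Operations Research* 26 (1978), 305–321.

TORGERSEN, E. N., "Comparison of Translation Experiments," *Annals of Mathematical Statistics* 43 (1972), 1383–1399.

———, *Comparison of Statistical Experiments* (Cambridge: Cambridge University Press, 1991).

TREFLER, D., "The Ignorant Monopolist: Optimal Learning with Endogenous Information," *International Economic Review* 34 (1993), 565–581.

VERHAGEN, F., M. TOMAMICHEL AND E. HAAPASALO, "Matrix Majorization in Large Samples with Varying Support Restrictions," arXiv:2407.16581, 2024.
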